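# Search-and-Rescue Rendezvous in Space: How Much Can Gifts Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rendezvous games of Leone and Alpern, two players start a known distance $D$ apart on a line and may leave gifts for each other. We determine how far gifts can shorten these games in $\mathbb R^d$, for fixed $d\ge3$, unit detection radius and large $D$. With $k\ge 1$ gifts and randomly oriented players, the rendezvous value has exact order
$$D^{d-1}k^{-(d-2)/(d-1)}+D^{(d-1)^2/(2d-3)}.$$
In three dimensions this is $D^2/\sqrt k+D^{4/3}$, so even continuous trails cannot beat $D^{4/3}$. We then give the players a common compass. If $k\le D^{1/3}$, it saves only a constant factor for $d\ge4$, but for $d=3$ it saves a factor of order between $\sqrt{\log 2k}$ and $\log 2k$. With a compass and unlimited gifts in $\mathbb R^3$, time $O(D^{5/4})$ suffices and time $\Omega(D^{11/10})$ is necessary.

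## 1 Introduction

In asymmetric rendezvous search, two unit-speed players who cannot communicate agree on a pair of strategies in order to minimize their expected meeting time. On the line, with known initial distance $D$, the least expected time is $26D/16$ [4]. Leone and Alpern [15] let a player drop a gift, such as a water bottle, for the other to find. They define three games, each of which also ends if the players meet.

- In $G_1$ only the rescuer, Player II, has a gift, and Player I must find it.
- In $G_2^{or}$ each player has a gift, and one discovery is enough.
- In $G_2^{and}$ each player has a gift, and each must find the other's.

The values are $21D/16$, $20D/16$ and $24D/16$ [15, 16], so the gifts save less than a quarter of the time.

We ask how large the saving can become with more room and more gifts. We keep the three games, the known distance and the random orientations. The region becomes $\mathbb R^d$, each carrier has $k$ gifts, and objects are detected at distance 1.

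In the plane only the constant can change. Nothing is detected before time $(D-1)/2$, and the 'wait for Mommy' strategy, in which II stays still, takes at most $(1+2\pi)D$. For $d\ge3$ that strategy takes time of order $D^{d-1}$, and much more is at stake.

One might expect $k$ gifts to divide the time by $k$. One might also expect two trails of length $O(D)$ to suffice in three dimensions, since they provide $D^2$ pairs of points. On the grid $\mathbb Z^3$ such trails do suffice. A face of the sphere of grid radius $D$ consists of differences $(D-i,i,0)-(j,0,-j)$, and there are only finitely many faces and orientations. In Euclidean space both expectations fail.

Table 1 gives the results, which hold for all three games. Throughout,
$$\beta=\frac{d-2}{d-1},\qquad \gamma=\frac{(d-1)^2}{2d-3},\qquad\text{so that}\quad \gamma(1+\beta)=d-1 .$$

| Dimension | Compass | Gifts | Lower bound | Upper bound | Theorem |
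|---|---|---|---|---|---|
| $d\ge3$ | no | $1\le k\le\infty$ | $D^{d-1}/k^\beta+D^\gamma$ | the same | 7 |
| $d\ge4$ | yes | $k\le D^{1/3}$ | $D^{d-1}/k^\beta$ | the same | 11 |
| $d=3$ | yes | $k\le D^{1/3}$ | $D^2/(\sqrt k\,\log 2k)$ | $D^2/\sqrt{k\log 2k}$ | 11 |
| $d=3$ | yes | unlimited | $D^{11/10}$ | $D^{5/4}$ | 12 |

*Table 1: Rendezvous values for large $D$, up to factors depending only on $d$.*

The first row is the direct extension of the model of [15], and its order is settled for every $k$. An optimal plan is for the rescuer to surround his starting point with a shell of gifts. The last two rows show that a compass beats this plan in three dimensions. With few gifts the rescuer lays out a Kakeya set, and with many the players trace matching circular arcs.

The gaps in those two rows remain open, as does the exact order with a compass when $k>D^{1/3}$. We do not determine leading constants.

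The lower bounds rest on one observation. Before the first detection nobody learns anything, so the differences between points of two fixed paths must nearly cover much of the sphere of possible starting positions. We bound how much they can cover.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the strategies. Section 5 proves the matching lower bound without a compass. Section 6 proves two geometric estimates, which Sections 7 and 8 apply to players with a compass.

## 2 Literature Review

Continuous rendezvous search was formalized by Alpern [1], and the asymmetric problem on the line was solved by Alpern and Gal [4]. Baston and Gal [7] allowed marks at the starting points. Gifts dropped at chosen times are due to Leone and Alpern [15], who suggested studying them beyond the line. Leone, Buwaya and Alpern [16] solved the games on the line using families of linear programs.

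Without gifts, Anderson and Fekete [5] treated the plane and Alpern and Baston [2] treated lattices of higher dimension. Alpern and Baston [3] also showed that a shared sense of rotation can help. Gao and Pelc [12] studied deterministic agents leaving traces in the oriented planar grid, and obtained times linear in the distance in two of their three scenarios. We know of no earlier bounds for the gift games in Euclidean space of dimension three or more.

Several tools come from geometry and harmonic analysis. We use the small Kakeya sets of Keich [14]. Such sets were linked to a different search problem, the hunter and rabbit game, by Babichenko et al. [6]. The Fourier estimate for hyperplane sections in Theorem 8 follows the method of Falconer [11] and Oberlin and Stein [18]. The minimal cover used there is a standard device for Hausdorff content.

Bounding unit distances in $\mathbb R^3$ by intersecting three spheres goes back to Erdős [10], and was improved by Clarkson et al. [9]. Oberlin and Oberlin [17, Theorem 1.4] carried the argument out for thickened spheres, assuming the non-concentration condition of Katz and Tao [13]. Our Proposition 9 is a variant of their intersection estimate. A player's path need not satisfy that condition, so we replace it by an induction on scales of the broad–narrow type used by Bourgain and Guth [8].

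## 3 Formalization of the Problems

Fix $d\ge3$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $d$, and $c,C$ denote such constants. **We always assume that $D$ exceeds a constant depending only on $d$.**

Let $S$ be the sphere of radius $D$ about the origin. Player I starts at $0$, and II starts at a uniformly random point $X\in S$. The frame of II is a uniformly random orthogonal matrix $U$, independent of $X$. When the players follow 1-Lipschitz paths $f,g$ with $f(0)=g(0)=0$, their positions are
$$f(t)\qquad\text{and}\qquad X+Ug(t).$$
For $d=1$, the four values of $(X,U)$ would be the four agents of [15]. The players *have a compass* if $U$ is instead the identity.

Each carrier has $k$ gifts, where $1\le k\le\infty$. Gifts stay where they are dropped, and $k=\infty$ permits a continuous trail. A player meets the other, or finds a gift, on coming within distance 1. Strategies may be randomized and may react to what is found.

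We write $\bar R(k)$ for the infimum of the expected duration without a compass, and $\bar R_c(k)$ for the same with one. Every statement about these values applies to each of $G_1$, $G_2^{or}$ and $G_2^{and}$.

The *contact time* $t_0$ is the first time that the players meet or that either finds a gift of the other. No game ends before $t_0$. Once we condition on the players' random choices, their paths and dropping times up to $t_0$ are fixed in advance. For lower bounds it is therefore enough to bound $\Pr(t_0\le T)$ for fixed paths and dropping times.

**Proposition 1 (Estimates on spheres).**

(a) For every point $y$ and $r>0$, $\ \Pr(|X-y|\le r)\lesssim (r/D)^{d-1}$.

(b) For every path $\Gamma$ of length at most $\ell$, $\ \Pr(\operatorname{dist}(X,\Gamma)\le r)\lesssim(\ell+r)\,r^{d-2}/D^{d-1}$.

(c) If $Y$ is uniform on the sphere of radius $s$ about $0$, $y\ne0$ and $0<w\le D$, then
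$$\Pr(\operatorname{dist}(y+Y,S)\le w)\lesssim \frac{Dw}{s|y|}.$$

(d) For $0<\varepsilon\le s$, a sphere of radius $s$ has an $\varepsilon$-net of $\lesssim(s/\varepsilon)^{d-1}$ points. Some path from the centre, of length $\lesssim s^{d-1}/\varepsilon^{d-2}$, visits them all.

*Proof.* Part (a) is the usual bound on the area of a cap. For (b), cover the $r$-neighbourhood of $\Gamma$ by at most $\ell/r+1$ balls of radius $2r$.

In (c), the event confines $|y+Y|^2$ to an interval of length $4Dw$. So the cosine of the angle between $y$ and $Y$ lies in an interval of length $2Dw/(s|y|)$. This cosine has density proportional to $(1-u^2)^{(d-3)/2}$, which is bounded.

For (d), take a maximal $\varepsilon$-separated set and count it by area. Join points at distance at most $2\varepsilon$. The resulting graph is connected because the sphere is. Walk from the centre to one point and then around a spanning tree. ∎

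All our strategies have the following form.

**Proposition 2.** Let $B$ be a finite set of at most $k$ points on a path from $0$ of length at most $T$. Let $\Gamma$ be a path from $0$ of length at most $T$ that comes within distance 1 of $X+UB$ for every possible $(X,U)$. Then each of the three games can be ended with certainty by time $3T$.

*Proof.* During $[0,T]$, I waits while II drops gifts on $X+UB$. During $[T,2T]$, I follows $\Gamma$ and stops once he is within distance 1 of a gift. During $[2T,3T]$, II retraces his path, and so meets I. ∎

## 4 Upper bounds for the games in space

**Theorem 3 (A shell of gifts).** For all $d\ge3$ and $1\le k\le\infty$, both $\bar R(k)$ and $\bar R_c(k)$ are $\lesssim D^{d-1}/k^\beta+D^\gamma$.

*Proof.* Put $\kappa=\min(k,D^\gamma)$ and $r=c\kappa^{1/(d-1)}$. If $r\ge1$, let $B$ be the 1-net of the sphere of radius $r$ about $0$ given by Proposition 1(d). For small $c$ it has at most $\kappa$ points. If $r<1$, reset $r=1$ and take $B=\{0\}$. In both cases $r\asymp\kappa^{1/(d-1)}$ and $r<D$, and II can visit $B$ in time $\lesssim\kappa\le D^{d-1}/\kappa^\beta$.

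Let $\Gamma$ visit an $r$-net of $S$. Its length is $\lesssim D^{d-1}/r^{d-2}\asymp D^{d-1}/\kappa^\beta$. It starts at distance $D$ from $X$ and comes within distance $r$ of $X$, so it meets the sphere of radius $r$ about $X$. Every point of that sphere is within distance 1 of $X+UB$.

Proposition 2 applies, and $D^{d-1}/\kappa^\beta=\max(D^{d-1}/k^\beta,D^\gamma)$. ∎

With a compass, the rescuer does not need a closed shell. It is enough to offer, for each part of $S$, a straight row of gifts that I knows how to cross. These rows can overlap heavily. We use the following result of Keich [14]: there is a compact set $K\subset\mathbb R^2$, containing a unit segment in every direction, whose $\delta$-neighbourhood has area $O(1/\log(1/\delta))$ for $0<\delta\le1/2$.

**Theorem 4 (A Kakeya set of gifts).** If $d=3$ and $1\le k\le D^{1/3}$, then $\bar R_c(k)\lesssim D^2/\sqrt{k\log 2k}$.

*Proof.* Put $m=c\sqrt{k\log 2k}$. Theorem 3 covers bounded $k$, so we may assume $m\ge\sqrt k$. Also $m\le\sqrt D$.

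Place the dilate $2mK$ in the horizontal plane, and let $B$ be a maximal $\frac12$-separated subset of it. The open discs of radius $\frac14$ about the points of $B$ are disjoint. Hence $|B|\le Cm^2/\log(8m)\le 2Cc^2k$, which is at most $k$ for small $c$. Player II can visit $B$ in time $\lesssim km\le D^2/m$.

Take an $m$-net of $S$. For each net point $p$, choose an orthonormal basis $e_1,e_2,n$ with $n=p/D$ and $e_2$ horizontal. The set $2mK$ contains a segment $\{q+ve_2:|v|\le m\}$ with $|q|\lesssim m$. Player I tours the net, and at $p$ makes a detour along
$$\{p+q+ue_1:|u|\le m\}.$$
There are $\lesssim(D/m)^2$ detours of length $\lesssim m$, so his whole path has length $\lesssim D^2/m$.

Choose $p$ with $|X-p|\le m$ and write $X=p+ue_1+ve_2+zn$. Then $|u|,|v|\le m$, and $|X|=|p|=D$ gives $|z|=|X-p|^2/(2D)\le\frac12$. Some $b\in B$ lies within $\frac12$ of $q-ve_2$. The gift at $X+b$ is then within distance 1 of $p+q+ue_1$. Apply Proposition 2. ∎

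A straight segment stays within distance 1 of $S$ only for a length of order $\sqrt D$. Pairs of circular arcs handle patches of the larger size $D^{3/4}$.

**Theorem 5 (Matching arcs).** There is a constant $C$ such that, if $d=3$ and $k\ge CD^{5/4}$, then $\bar R_c(k)\lesssim D^{5/4}$.

*Proof.* Let $s=D^{3/4}$ and $h(y)=\sqrt{D^2-y}$. Take an $s$-net of $S$, with $\lesssim D^{1/2}$ points. For each net point $p$, choose an orthonormal basis $e_1,e_2,n$ with $n=p/D$. For $|u|,|v|\le s$ define
$$a_p(u)=ue_1+h(u^2)\,n,\qquad b_p(v)=-ve_2+\bigl(D-h(v^2)\bigr)\,n .$$
These arcs have length $\lesssim s$, with $a_p(0)=p$ and $b_p(0)=0$.

Player II traces every arc $b_p$, leaving a gift within $\frac12$ of each of its points. Player I tours the net and traces every arc $a_p$. Both path lengths and the number of gifts are $\lesssim D^{5/4}$.

Choose $p$ with $|X-p|\le s$. Then $X=ue_1+ve_2+h(u^2+v^2)n$ with $u^2+v^2\le s^2$. Since $|h''|\le D^{-3}$ on $[0,D^2/2]$,
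$$|X+b_p(v)-a_p(u)|=\bigl|h(u^2+v^2)-h(u^2)-h(v^2)+h(0)\bigr|\le\frac{u^2v^2}{D^3}\le\frac14 .$$
So $a_p(u)$ is within distance 1 of a gift. Apply Proposition 2. ∎

## 5 Optimal order when the orientation is unknown

Gifts close to a player's start are redundant, because together they are no easier to find than a ball containing them. A distant gift is hard to aim for, because the random rotation spreads its position over a thick shell. Balancing these effects gives the lower bound.

**Proposition 6.** Without a compass, for every strategy pair and every integer $T\ge1$,
$$\Pr(t_0\le T)\lesssim \frac{T\,\min(k,T)^\beta}{D^{d-1}} .$$

*Proof.* Put $\kappa=\min(k,T)$ and $r=\kappa^{1/(d-1)}$. Then $1\le r\le T$ and $r^{d-2}=\kappa/r=\kappa^\beta$.

If the players meet by time $T$, then $X$ is within distance 1 of the path $f-Ug$ on $[0,T]$, whose length is at most $2T$. Conditioning on $U$ and using Proposition 1(b), this has probability $\lesssim T/D^{d-1}$.

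Next consider the event that I finds a gift by time $T$. Let $A=\{f(0),f(1),\dots,f(T)\}$. If $k\le T$, let $B$ consist of the points $g(\tau)$ for the dropping times $\tau\le T$ of II. Otherwise let $B=\{g(0),g(1),\dots,g(T)\}$. In both cases
$$A\subset f([0,T]),\qquad B\subset g([0,T]),\qquad |A||B|\le4T\kappa. \tag{1}$$
The event implies that some $a\in A$ and $b\in B$ satisfy
$$|a-Ub-X|\le2. \tag{2}$$
There are three cases.

**1. Pairs with $|b|\le r$.** Here (2) puts $X$ within $3r$ of $f([0,T])$. By Proposition 1(b) this has probability $\lesssim Tr^{d-2}/D^{d-1}$.

**2. Pairs with $|a|\le r$.** Here $X$ is within $3r$ of $-Ug([0,T])$. Conditioning on $U$ gives the same bound.

**3. Pairs with $|a|,|b|>r$.** Fix such a pair. For (2) to be possible we need $|a|+|b|\ge D-2$, and hence $|a||b|\ge rD/4$. Moreover (2) requires $\operatorname{dist}(a-Ub,S)\le2$. By Proposition 1(c), this condition on $U$ has probability $\lesssim D/(|a||b|)\lesssim1/r$. Given $U$, (2) has probability $\lesssim D^{1-d}$ by Proposition 1(a). Summing over the pairs gives $\lesssim T\kappa/(rD^{d-1})$.

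Each case contributes $\lesssim T\kappa^\beta/D^{d-1}$. For the event that II finds a gift, exchange the recipes for $A$ and $B$. Statements (1) and (2) still hold, and the three cases used nothing else. ∎

**Theorem 7 (Value without a compass).** For $d\ge3$, all sufficiently large $D$ and all $1\le k\le\infty$,
$$\bar R(k)\asymp \frac{D^{d-1}}{k^{(d-2)/(d-1)}}+D^{(d-1)^2/(2d-3)} .$$

*Proof.* The upper bound is Theorem 3. For the lower bound take $T=\lfloor c\max(D^{d-1}/k^\beta,D^\gamma)\rfloor$ with $c\le1$. If the first term is the larger, then $Tk^\beta\le cD^{d-1}$. Otherwise $T^{1+\beta}\le cD^{d-1}$. For small $c$, Proposition 6 gives $\Pr(t_0\le T)\le\frac12$, so $\bar R(k)\ge T/2$. ∎

Thus only about $D^\gamma$ gifts are useful. Since the strategy of Theorem 3 succeeds with certainty, the least guaranteed time has the same order as the least expected time.

## 6 Bounding the solutions when the orientation is common

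With a compass there is no rotation to average over, and Case 3 above fails. This section proves two substitutes. The first says that, in a typical direction, no hyperplane passes near too much of a set of $k$ gifts. Put
$$M=\begin{cases}\sqrt k\,\log 2k,& d=3,\\ k^\beta,& d\ge4.\end{cases}$$

**Theorem 8 (Hyperplane sections).** Every nonempty set of at most $k<\infty$ points in $\mathbb R^d$ can be covered by balls with centres $q_j$ and radii $r_j\ge1$, with $\sum_j r_j^{d-1}\le k$, such that
$$W(n)=\sup_{t\in\mathbb R}\ \sum_{j:\ |q_j\cdot n-t|\le10r_j}r_j^{d-2}$$
has average $\lesssim M$ over unit vectors $n$.

*Proof.* Among finite covers by balls with radii in $\{1,2,4,\dots\}$, choose one minimizing $\sum_j w_j$, where $w_j=r_j^{d-1}$. The cover by unit balls shows that $\sum_j w_j\le k$. Below, $\rho$ and $\sigma$ range over $\{1,2,4,\dots\}$. For every point $y$,
$$\sum_{j:\ r_j\le\sigma,\ |q_j-y|\le\sigma}w_j\le(2\sigma)^{d-1}, \tag{3}$$
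since otherwise a single ball of radius $2\sigma$ would replace these balls at lower cost.

Let $\psi(\lambda)=5\pi^2\max(1-20|\lambda|,0)$. Then
$$\varphi(u)=\int_{\mathbb R}\psi(\lambda)e^{2\pi\mathrm i\lambda u}\,d\lambda=\frac{\pi^2}4\Bigl(\frac{\sin(\pi u/20)}{\pi u/20}\Bigr)^2$$
is nonnegative, and is at least 1 on $[-10,10]$. Define
$$\Psi(\xi)=\sum_jw_j\,\psi(r_j|\xi|)\,e^{-2\pi\mathrm i q_j\cdot\xi}.$$
For all $t$ and $n$,
$$\sum_jr_j^{d-2}\varphi\Bigl(\frac{t-q_j\cdot n}{r_j}\Bigr)=\int_{\mathbb R}\Psi(\lambda n)e^{2\pi\mathrm i\lambda t}\,d\lambda .$$
Hence $W(n)\le\int_{\mathbb R}|\Psi(\lambda n)|\,d\lambda$. In polar coordinates this gives
$$\mathbb E_n W(n)\lesssim\int_{\mathbb R^d}|\Psi(\xi)|\,|\xi|^{1-d}\,d\xi. \tag{4}$$

We estimate the integral on each shell $\Omega_\sigma=\{1/(2\sigma)<|\xi|\le1/\sigma\}$. Put $\Phi_\rho(\xi)=\sum_{r_j\le\rho}w_je^{-2\pi\mathrm i q_j\cdot\xi}$. For $\rho\le\sigma$,
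$$\int_{\Omega_\sigma}|\Phi_\rho|^2\lesssim\int_{\mathbb R^d} e^{-\pi\sigma^2|\xi|^2}|\Phi_\rho(\xi)|^2\,d\xi=\sigma^{-d}\sum_{r_i,r_j\le\rho}w_iw_j\,e^{-\pi|q_i-q_j|^2/\sigma^2}\lesssim\frac k\sigma .$$
For the last step, cut space into cubes of diameter $\sigma$. By (3), the sum over $j$ for fixed $i$ is $\lesssim w_i\sigma^{d-1}$.

By telescoping, for $\xi\neq0$,
$$\Psi(\xi)=\sum_\rho\bigl(\psi(\rho|\xi|)-\psi(2\rho|\xi|)\bigr)\Phi_\rho(\xi).$$
On $\Omega_\sigma$ the coefficients vanish for $\rho>\sigma$. The others are $O(\rho/\sigma)$, because $\psi$ is Lipschitz. So $\|\Psi\|_{L^2(\Omega_\sigma)}\lesssim(k/\sigma)^{1/2}$. By Cauchy–Schwarz, the contribution of $\Omega_\sigma$ to (4) is
$$\lesssim\sigma^{d-1}\sigma^{-d/2}(k/\sigma)^{1/2}=\sqrt k\,\sigma^{(d-3)/2}.$$

Let $\ell$ be the least power of two exceeding $k^{1/(d-1)}$. The ball $|\xi|\le1/\ell$ contributes $\lesssim k/\ell$, since $|\Psi|\lesssim k$. Also $\Psi$ vanishes for $|\xi|>1$. Therefore
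$$\mathbb E_n W(n)\lesssim \frac k\ell+\sqrt k\sum_{\sigma<\ell}\sigma^{(d-3)/2}.$$
For $d=3$ the sum has $O(\log 2k)$ terms equal to 1. For $d\ge4$ it is geometric, and $\sqrt k\,\ell^{(d-3)/2}\asymp k^\beta$. As $k/\ell\le k^\beta$, the total is $\lesssim M$. ∎

The second substitute puts no limit on the gifts. It must use more than the curvature of $S$: the paraboloid $x_3=(x_1^2+x_2^2)/(2D)$ is exactly the difference set of two parabolas. What we use is that no three well-separated points of $S$ lie on a circle of radius larger than $D$, and that a line meets $S$ at most twice.

**Proposition 9 (Three spheres).** Let $d=3$ and $s\ge D^{2/3}$, and suppose $|y|,|z|,|y-z|\ge s$. Then every 1-separated subset of
$$Z=\{x\in S:\ \operatorname{dist}(x+y,S)\le4,\ \operatorname{dist}(x+z,S)\le4\}$$
has $\lesssim D^{7/2}/s^3$ points.

*Proof.* We may assume that $Z$ is nonempty, so $s\le3D$, and that $|y|\ge|z|$. Choose coordinates with $y=(|y|,0,0)$ and $z=(z_1,h,0)$, where $h\ge0$.

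We first bound $h$ from below. For $x\in Z$, move $x+y$ and $x+z$ onto $S$ by at most 4 each. Together with $x$ they form a triangle with sides at least $s-8$ and circumradius at most $D$. An altitude equals the product of two sides divided by twice the circumradius, so every altitude is at least $(s-8)^2/(2D)$.

The vertices lie within $h+4$ of a line. Hence the least altitude, which is the width of the triangle in its plane, is at most $2(h+4)$. Since $s^2/D\ge D^{1/3}$ is large, $h\gtrsim s^2/D$.

Every $x\in Z$ satisfies $\bigl|2x\cdot y+|y|^2\bigr|\le9D$, and likewise for $z$. So $x_1$ lies in an interval of length $9D/|y|$. Since $x\cdot z=x_1z_1+x_2h$ and $|z_1|\le|y|$, the coordinate $x_2$ lies in an interval of length $18D/h$. Both lengths are $\lesssim\ell_1:=D^2/s^2$.

It follows that $x_3^2=D^2-x_1^2-x_2^2$ lies in an interval of length $\lesssim D\ell_1$. So $|x_3|$ lies in an interval of length $\lesssim\ell_2:=D^{3/2}/s$. Note that $1\lesssim\ell_1\le\ell_2$.

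Thus the $\frac12$-neighbourhood of $Z$ lies in two boxes with sides $O(\ell_1),O(\ell_1),O(\ell_2)$. Surface area is monotone under inclusion of convex bodies, so the area of $S$ inside a box is at most the surface area of the box. This is $\lesssim\ell_1\ell_2=D^{7/2}/s^3$. The open caps of radius $\frac12$ about 1-separated points are disjoint, and each has area $\pi/4$. ∎

**Theorem 10 (Covering a sphere by differences).** For finite sets $A,B\subset\mathbb R^3$,
$$\Pr\bigl(\operatorname{dist}(X,A-B)\le2\bigr)\lesssim\frac{|A|+|B|}{D^{11/10}} .$$

*Proof.* For $\rho\ge1$, a *$\rho$-system* is a nonempty finite bipartite graph whose two vertex classes are sets of points of $\mathbb R^3$, with edges labelled as follows:

- each edge $(a,b)$ has a label $x\in S$ with $|a-b-x|\le2$;
- labels of distinct edges are at least 1 apart;
- all labels lie in one ball of radius $\rho$.

Write $E$ and $N$ for the numbers of edges and vertices, and let $\Delta(\rho)$ be the supremum of $E/N$ over $\rho$-systems. We claim that
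$$\Delta(\rho)\lesssim\rho^{1/5}D^{7/10}\qquad(1\le\rho\le D). \tag{5}$$

Counting labels by area gives $E\lesssim\rho^2$. Since $E\le N^2$, we have $E/N\le\sqrt E\lesssim\rho$. This proves (5) for $\rho\le D^{7/8}$.

Now let $\rho>D^{7/8}$ and put $s=\rho/216^5$. For large $D$ we have $s-4\ge s/2\ge D^{2/3}$. Fix a $\rho$-system. Call a vertex *narrow* if some two closed balls of radius $s$ together contain the labels of at least three quarters of its edges. Call it *broad* otherwise.

**1. The degrees of the broad vertices sum to at most $E/4$.** Delete all edges at broad vertices. At each narrow vertex, fix two balls as in the definition and delete the edges labelled outside them. The second step removes at most $2E/4$ edges, so at least $E/4$ remain.

Cut space into half-open cubes of side $s$. The remaining edges with labels in a given cube, together with their endpoints, form an $s$-system whenever there are any. A ball of radius $s$ meets at most 27 cubes, so each vertex belongs to at most 54 of these systems. Hence $E/4\le54N\Delta(s)$, that is,
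$$E/N\le216\,\Delta(s).$$

**2. The degrees of the broad vertices sum to more than $E/4$.** Count ordered triples of edges that share a vertex and whose labels are pairwise more than $s$ apart. At a broad vertex $v$ the first edge is arbitrary, and each of the next two has at least $\deg(v)/4$ choices. By convexity, the number of triples is at least
$$\sum_{v\text{ broad}}\frac{\deg(v)^3}{16}\gtrsim\frac{E^3}{N^2}.$$

The three other endpoints of such a triple are pairwise at least $s-4$ apart. Fix them, and suppose they are $b_1,b_2,b_3$ in the second class. A common neighbour $a$ is determined by the label $x$ of $(a,b_1)$. For $j=2,3$, the point $x+b_1-b_j$ is within distance 4 of the label of $(a,b_j)$, and hence of $S$. By Proposition 9 there are $\lesssim D^{7/2}/\rho^3$ common neighbours. For endpoints $a_1,a_2,a_3$ in the first class, use $x+a_j-a_1$ in the same way.

Comparing the two counts gives $E^3/N^2\lesssim N^3D^{7/2}/\rho^3$. Therefore
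$$(E/N)^5\lesssim E^2D^{7/2}/\rho^3\lesssim\rho D^{7/2}.$$

Since $\rho^{1/5}=216\,s^{1/5}$, the two cases together yield
$$\frac{\Delta(\rho)}{\rho^{1/5}}\le\max\Bigl(\frac{\Delta(s)}{s^{1/5}},\ CD^{7/10}\Bigr).$$
Iterating until the radius is at most $D^{7/8}$ proves (5).

Finally, take a maximal 5-separated subset of $\{x\in S:\operatorname{dist}(x,A-B)\le2\}$, with $E$ points. For each point $x$ of it choose $(a,b)\in A\times B$ with $|a-b-x|\le2$. Different points receive different pairs, so this defines a $D$-system, and (5) gives $E\lesssim(|A|+|B|)D^{9/10}$. By maximality and Proposition 1(a), the probability in the theorem is $\lesssim E/D^2$. ∎

## 7 Application of Theorem 8

**Theorem 11 (A compass and few gifts).** Let $D$ be sufficiently large and $1\le k\le D^{1/3}$. If $d\ge4$, then
$$\bar R_c(k)\asymp\bar R(k)\asymp D^{d-1}/k^\beta .$$
If $d=3$, then $\bar R(k)\asymp D^2/\sqrt k$, while
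$$\frac{D^2}{\sqrt k\,\log 2k}\lesssim\bar R_c(k)\lesssim\frac{D^2}{\sqrt{k\log 2k}} .$$

*Proof.* By Theorems 3, 4 and 7, it remains to show that $\bar R_c(k)\gtrsim D^{d-1}/M$.

Fix the paths and dropping times. We first bound the probability that I finds a gift by time $T$, and may assume that II drops at least one. Apply Theorem 8 to the positions of II's gifts relative to his start. There are at most $k$ balls, each of radius at most $k$.

Over distances up to $\sqrt D$ the sphere is nearly flat, and $W$ will control the gifts. For pairs further apart, define
$$V(x)=\sum_{(i,j):\ |q_i-q_j|>\sqrt D}r_j^{d-2}\ \mathbf 1\{\operatorname{dist}(x+q_i-q_j,S)\le8r_j\}.$$
Proposition 1(c) gives
$$\mathbb EV(X)\lesssim\sum_{i,j}\frac{r_j^{d-1}}{\sqrt D}\le\frac{k^2}{\sqrt D}\le\sqrt k\lesssim M.$$
By Theorem 8 and Markov's inequality, there is a constant $C_1$ such that
$$S'=\{x\in S:\ W(x/D)+V(x)\le C_1M\}$$
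contains $X$ with probability at least $7/8$.

For $a\in\mathbb R^d$ let $J(a)=\{j:\operatorname{dist}(a-q_j,S')<4r_j\}$. We claim that
$$\sum_{j\in J(a)}r_j^{d-2}\le C_1M. \tag{6}$$
If $J(a)$ is nonempty, choose $i\in J(a)$ with least radius, and $x\in S'$ with $|a-q_i-x|<4r_i$. Put $n=x/D$. For $j\in J(a)$ and $y=q_i-q_j$ we have
$$\operatorname{dist}(x+y,S)\le4r_i+4r_j\le8r_j .$$
If $|y|>\sqrt D$, the term $r_j^{d-2}$ occurs in $V(x)$. Otherwise
$$\bigl|2D\,n\cdot y+|y|^2\bigr|\le8r_j(2D+8r_j)\le18r_jD,$$
so $|n\cdot y|\le9r_j+\frac12\le10r_j$. The term then occurs in the sum defining $W(n)$ at $t=q_i\cdot n$. This proves (6).

Suppose $X\in S'$, and that at a time $t'\le T$ Player I finds a gift belonging to ball $j$. Throughout $[t',t'+r_j]$ we have $|f(t)-q_j-X|\le3r_j$, and in particular $j\in J(f(t))$. On this event, therefore,
$$1\le\int_0^{T+k}\sum_{j\in J(f(t))}\frac1{r_j}\,\mathbf 1\{|f(t)-q_j-X|\le3r_j\}\,dt .$$
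Take expectations and use Proposition 1(a) and (6). The event has probability $\lesssim(T+k)M/D^{d-1}$.

The same argument, with $-X$ in place of $X$, treats II finding a gift of I. A direct meeting has probability $\lesssim(T+1)/D^{d-1}$ by Proposition 1(b). Adding the two exceptional sets gives
$$\Pr(t_0\le T)\le\frac14+C\,\frac{(T+k)M}{D^{d-1}} .$$
Take $T=cD^{d-1}/M$, which exceeds $k$ for large $D$. For small $c$ the right side is at most $\frac12$, so $\bar R_c(k)\ge T/2$. ∎

## 8 Application of Theorem 10

**Theorem 12 (A compass and many gifts).** Let $d=3$ and let $D$ be sufficiently large. Then $\bar R_c(k)\gtrsim D^{11/10}$ for every $1\le k\le\infty$. Moreover
$$D^{11/10}\lesssim\bar R_c(\infty)\lesssim D^{5/4},\qquad\text{whereas}\qquad\bar R(\infty)\asymp D^{4/3}.$$

*Proof.* For an integer $T\ge1$, let $A=\{f(0),\dots,f(T)\}$ and $B=\{g(0),\dots,g(T)\}$. Any contact by time $T$ gives $t,t'\le T$ with $|f(t)-g(t')-X|\le1$. Rounding both times to integers gives $\operatorname{dist}(X,A-B)\le2$.

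By Theorem 10, $\Pr(t_0\le T)\lesssim T/D^{11/10}$. This is at most $\frac12$ for $T=\lfloor cD^{11/10}\rfloor$ with $c$ small, which proves the lower bound. The remaining statements are Theorems 5 and 7. ∎

With unlimited gifts in $\mathbb R^3$, a compass therefore saves a factor of order at least $D^{1/12}$. Even with a compass and continuous trails, the players cannot reach the linear time available on the line, in the plane and on $\mathbb Z^3$.
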